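# Shattering and Definability in Unlabeled Graphs of Large Tree-Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grohe and Turán proved that monadic second-order (MSO) formulas have bounded Vapnik-Chervonenkis dimension on graphs of bounded tree-width, and observed that subdivided cliques refute the converse. We show that subdivided cliques are the only obstruction. If the graphs of a class exclude all subdivisions of some clique, then every MSO formula has bounded VC-dimension on the class exactly when its tree-width is bounded. No labels and no closure properties are assumed. We also determine how much VC-dimension is forced by tree-width $t$. Among the graphs of a subgraph-closed class, the answer is of order $\log t$ if a minor is excluded, of order $\log\log t$ if only a topological minor is excluded, and constant otherwise. The lower bounds come from an interpretation of arithmetic that uses only vertex parameters and represents numbers by the sizes of minimum separators.

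## 1. Introduction

A formula $\varphi(\bar x,\bar y)$ turns a graph into a *concept class*: every choice of vertices for the parameters $\bar y$ defines one concept. The number of random examples needed to learn such a concept is governed by the *VC-dimension* of the class. Grohe and Turán [7] proved that every MSO formula has bounded VC-dimension on graphs of bounded tree-width, and more generally of bounded clique-width. Tree-likeness is therefore sufficient for learnability with a sample size that does not depend on the graph.

The known converses all permit the graph to be changed. Grohe and Turán showed that bounded tree-width is necessary for classes *closed under subgraphs* [7, Corollary 20]. Paszke and Pilipczuk [13] proved converses for tree-width and clique-width in which the graphs may be *labeled* arbitrarily. Mählmann [12] characterized the related property of MSO-stability for *hereditary* classes. Similar assumptions occur in the lower bounds of Kreutzer and Tazari [9] for model checking. The reason given in [7, 13] is a single example, the cliques with every edge subdivided once [7, Example 21]. These graphs have unbounded clique-width, but they are so symmetric that every formula has bounded VC-dimension on them.

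We ask whether this example is the only reason. Can a class of cubic graphs, say, have unbounded tree-width while all its MSO-definable concept classes have bounded VC-dimension? We have not found this question in the literature. The usual method, which goes back to Seese [17], does not answer it. A graph of large tree-width has a large grid minor, but naming the grid takes *set* parameters. If these are quantified away, the formula speaks about all grids at once, and different grids give a vertex different coordinates.

We show that subdivided cliques are indeed the only obstruction. For each $h$ there is one formula whose VC-dimension is at least $\log\log t-O(1)$ on *every* graph of tree-width $t$ that contains no subdivision of $K_h$. On graphs without a $K_h$ minor, its VC-dimension is at least $\log t-O(1)$. Both rates are optimal, and they belong to a trichotomy. In a subgraph-closed class of unbounded tree-width, the VC-dimension forced by tree-width $t$ has order $\log t$, $\log\log t$ or $1$, according as the class excludes a minor, only a topological minor, or neither.

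The formula never defines a grid. Given vertices $a,b,c$, it assigns to a vertex $x$ the least number of vertices needed to separate a connected set containing $a,x$ from one containing $b,c$. This number involves no choice of sets. If $a,b,c$ are far apart in a suitable sense, it takes all values in a long interval, and the minimum separators are so well linked that their sizes can be compared and added by means of disjoint paths. The notion of "far apart" is built from the tangle rank function of Robertson and Seymour [14], and is modeled on their metric for graphs on surfaces [15]. To find $a,b,c$ we use the flat wall theorem and an argument from the structure theory of excluded topological minors [6].

Sections 2 and 3 collect what we need about logic and havens. Section 4 gives the interpretation of arithmetic, and Section 5 derives the lower bounds. Section 6 proves the matching upper bounds. Some open questions are listed in Section 7.

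## 2. Definability and VC-dimension

Graphs are finite and simple, $[n]=\{1,\dots,n\}$, and logarithms are to base 2. For $X\subseteq V(G)$, the set $N(X)$ consists of the vertices outside $X$ with a neighbor in $X$. We often identify paths and components with their vertex sets. A *separation* is a pair $(A,B)$ with $A\cup B=V(G)$ and no edge between $A\setminus B$ and $B\setminus A$; its *order* is $|A\cap B|$. A graph is *$TK_h$-free* if no subgraph of it is a subdivision of $K_h$, and a class is $TK_h$-free if all its members are.

MSO formulas quantify over vertices and sets of vertices. $\mathrm{MSO}_2$ formulas may also quantify over edges and sets of edges. For a formula $\varphi(\bar x,\bar y)$ whose free variables all range over vertices, let
$$\mathcal C(\varphi,G)=\big\{\{\bar a : G\models\varphi(\bar a,\bar b)\}\ :\ \bar b\in V(G)^{|\bar y|}\big\}.$$
A set of tuples is *shattered* if each of its subsets is its intersection with a member of $\mathcal C(\varphi,G)$. The largest size of a shattered set is $\mathrm{VC}(\varphi,G)$.

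**Theorem 1 (Grohe and Turán [7])** *For every MSO formula $\varphi$ and every $w$, the value $\mathrm{VC}(\varphi,G)$ is bounded over the graphs $G$ of tree-width at most $w$.*

Our formulas are most easily written in $\mathrm{MSO}_2$. On sparse graphs this costs nothing.

**Theorem 2 (Courcelle [3])** *For every $k$, every $\mathrm{MSO}_2$ formula with free vertex variables is equivalent to an MSO formula on the graphs in which each subgraph $H$ has at most $k|V(H)|$ edges.*

By a theorem of Mader [11], the $TK_h$-free graphs satisfy this condition with a $k$ depending only on $h$.

## 3. Havens

A *haven of order $\theta$* in $G$ assigns to each $S\subseteq V(G)$ with $|S|<\theta$ a component $\beta(S)$ of $G-S$, in such a way that $S\subseteq S'$ implies $\beta(S')\subseteq\beta(S)$. A graph of tree-width $t$ has a haven of order $t+1$ [18].

Fix a haven. The *rank* $\rho(X)$ of $X\subseteq V(G)$ is the least size of a set $S$ with $|S|<\theta$ and $X\cap\beta(S)=\emptyset$. A smallest such $S$ is a *witness* for $X$. If there is no such set, then $\rho(X)=\theta$. Clearly $\rho$ is monotone, $\rho(X)\le|X|$, and $\rho(V(G))=\theta$. We call $X$ *independent* if $\rho(X)=|X|$.

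The next three lemmas are familiar for tangles [14]. We include their short proofs for havens.

**Lemma 3** *If $\rho(X)+\rho(Y)<\theta$, then $\rho(X\cup Y)+\rho(X\cap Y)\le\rho(X)+\rho(Y)$.*

*Proof:* Let $S,T$ be witnesses for $X,Y$, and put $J_1=\beta(S)\cap\beta(T)$ and $J_2=\beta(S)\cup\beta(T)$. Then $N(J_1)\cup N(J_2)\subseteq S\cup T$ and $N(J_1)\cap N(J_2)\subseteq S\cap T$. Hence $|N(J_1)|+|N(J_2)|\le|S|+|T|$.

The component $\beta(N(J_i))$ contains $\beta(S\cup T)$, which is a subset of $J_i$. So it meets $J_i$, and therefore lies inside $J_i$. Since $X\cup Y$ misses $J_1$ and $X\cap Y$ misses $J_2$, the inequality follows. □

As ranks never exceed $\theta$, we get $\rho(X\cup Y)\le\rho(X)+\rho(Y)$ for all $X,Y$. In particular, subsets of independent sets are independent. A *closure* of $X$ is a maximal superset of $X$ of the same rank.

**Lemma 4** *Let $2\rho(X)<\theta$ and let $F$ be a closure of $X$. If $I\subseteq F$ is independent and $v\notin F$, then $I\cup\{v\}$ is independent.*

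*Proof:* Otherwise $\rho(I\cup\{v\})=\rho(I)\le\rho(F)$. Lemma 3, applied to $F$ and $I\cup\{v\}$, then gives $\rho(F\cup\{v\})\le\rho(F)$, contrary to the maximality of $F$. □

Write $S\rightsquigarrow T$ if there are $|S|$ vertex-disjoint paths from $S$ to $T$, where paths of length zero are allowed. This always implies $|S|\le|T|$.

**Lemma 5** *If $S$ is independent and $|S|\le\rho(T)$, then $S\rightsquigarrow T$.*

*Proof:* If not, Menger's theorem gives a set $R$ with $|R|<|S|$ that meets all paths from $S$ to $T$. But $|R|<\rho(S)$ and $|R|<\rho(T)$, so the connected set $\beta(R)$ meets both $S$ and $T$. □

**Definition 6** Given a haven in a connected graph, let $d(u,v)$ be the least rank of a connected set containing $u$ and $v$, or equivalently of a path from $u$ to $v$. For $n\ge1$, a connected graph is *$n$-spread* if it has a haven and vertices $a,b,c$ with $d(a,b),\,d(a,c),\,d(b,c)>n$.

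## 4. Defining arithmetic

The results of this section need no sparsity assumption.

**Theorem 7** *There are $\mathrm{MSO}_2$ formulas $\delta(x)$ and $\alpha(x,y,z)$, with four further vertex variables as parameters, for which the following holds. In every $n$-spread graph there are values of the parameters and a surjection $\kappa$ from the set defined by $\delta$ onto $[n]$ such that, on this set,*
$$\alpha(x,y,z)\iff\kappa(x)+\kappa(y)=\kappa(z).$$

Fix an $n$-spread graph $G$, with a haven and vertices $a,b,c$ as in Definition 6. Note that $n<\theta$. A set $S$ is a *cut for* a vertex $x$ if there are connected sets $P\supseteq\{a,x\}$ and $Q\supseteq\{b,c\}$ such that no component of $G-S$ meets both $P$ and $Q$. The set $S$ may intersect $P$ and $Q$. Let $\kappa(x)$ be the least size of a cut for $x$.

This definition does not mention the haven. The next lemma shows that it nevertheless recovers the distance from $a$.

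**Lemma 8** *The function $\kappa$ takes every value in $[n]$. If $\kappa(x)\le n$, then $\kappa(x)=d(a,x)$ and every cut for $x$ has rank at least $\kappa(x)$. In particular, the minimum cuts for such an $x$ are independent.*

*Proof:* *Step 1: Every cut $S$ for a vertex $x$ satisfies $\rho(S)\ge\min\{d(a,x),n+1\}$.*

Suppose $\rho(S)\le n$. Let $R$ be a witness for $S$, and let $P,Q$ be as in the definition of a cut. The connected set $\beta(R)$ avoids $S$, so it lies in one component of $G-S$. It meets $Q$, because $\rho(Q)\ge d(b,c)>n$. Hence it misses $P$, and $d(a,x)\le\rho(P)\le|R|=\rho(S)$.

*Step 2: If $d(a,x)\le n$, there is a cut for $x$ of size $d(a,x)$.*

Take a connected set $P\supseteq\{a,x\}$ of rank $d(a,x)$ and a witness $S$ for it. Put $M=\beta(S)$, let $C$ be the component of $G-M$ containing $P$, and put $S'=C\cap N(M)$. Then $S'\subseteq S$, so $\beta(S')\supseteq M$. Every path from $M$ to $C$ meets $S'$, so $\beta(S')$ misses $C$, and hence misses $P$. By minimality $S'=S$, and thus $N(M)\subseteq C$.

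As $G$ is connected, every component of $G-M$ contains a vertex of $N(M)$. Therefore $C=V(G)\setminus M$. The set $C$ is connected, contains $a$, and has rank at most $|S|\le n$. So it contains neither $b$ nor $c$. Now $P$ and $Q=M$ show that $S$ is a cut for $x$.

*Step 3: Conclusion.*

If $\kappa(x)\le n$, Step 1 gives $d(a,x)\le\kappa(x)$, and Step 2 gives equality. The statement about ranks then follows from Step 1.

Since $G$ is connected, $\kappa\ge1$ everywhere, and $P=S=\{a\}$ shows that $\kappa(a)=1$. If $x'$ is adjacent to $x$, adding $x'$ to both $P$ and $S$ shows that $\kappa(x')\le\kappa(x)+1$. Step 1 gives $\kappa(b)>n$. So $\kappa$ takes every value in $[n]$ along any path from $a$ to $b$. □

*Proof of Theorem 7:* The parameters are $a,b,c$ and a vertex $e$ with $\kappa(e)=n$. Being a cut for $x$ is expressible in MSO. The relation $S\rightsquigarrow T$ is expressible in $\mathrm{MSO}_2$: there is a set $F$ of edges such that every component of $(V(G),F)$ that meets $S$ contains exactly one vertex of $S$ and at least one of $T$. Let $\mu(x,S)$ say:

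> $S$ is a cut for $x$, and $S\rightsquigarrow T$ for every cut $T$ for $x$.

For any $x$, if $\mu(x,S)$ holds then $|S|=\kappa(x)$. Conversely, if $\kappa(x)\le n$, then every minimum cut $S$ for $x$ satisfies $\mu(x,S)$, by Lemmas 8 and 5. By the same two lemmas,
$$\delta(x)\ :=\ \exists S\,\exists T\,\big(\mu(x,S)\wedge\mu(e,T)\wedge S\rightsquigarrow T\big)$$
holds exactly when $\kappa(x)\le n$.

Write $S\approx T$ for $S\rightsquigarrow T\wedge T\rightsquigarrow S$. This implies $|S|=|T|$, and for independent sets the converse holds by Lemma 5. Put
$$\alpha(x,y,z)\ :=\ \exists S_1,S_2,S_3\ \exists T\subseteq S_3\ \big(\mu(x,S_1)\wedge\mu(y,S_2)\wedge\mu(z,S_3)\wedge S_1\approx T\wedge S_2\approx S_3\setminus T\big).$$
If $x,y,z$ satisfy $\delta$, their minimum cuts and all subsets of these are independent. So $\alpha(x,y,z)$ holds exactly when $\kappa(x)+\kappa(y)=\kappa(z)$. □

**Corollary 9** *For every $s$ there is an $\mathrm{MSO}_2$ formula $\psi_s(x,\bar y)$ such that $\mathrm{VC}(\psi_s,G)\ge\lfloor\log n\rfloor$ whenever $G-Z$ has an $n$-spread component for some set $Z$ of at most $s$ vertices.*

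*Proof:* In $([n],+)$ we have $i<j$ exactly when $i+u=j$ for some $u$. So order and equality of $\kappa$-values are definable from $\delta$ and $\alpha$. Sets of numbers can be represented by their preimages under $\kappa$. Hence every MSO formula about $([n],+)$ translates into an $\mathrm{MSO}_2$ formula about an $n$-spread graph.

Consider the following formula with free variables $i$ and $j$:

> There is a set $X$ that contains $j$, has no element $\le i$, and contains exactly one of $u,u'$ whenever $u+i=u'$.

It says that $\lfloor(j-1)/i\rfloor$ is odd. For $i=2^k$, this means that bit $k$ of $j-1$ is 1. So, as $j$ ranges over $[n]$, the formula shatters $\{2^k:0\le k<\lfloor\log n\rfloor\}$.

Let $\psi_s$ be its translation, relativized to the component of $G-(\{z_1,\dots,z_s\}\setminus\{a\})$ containing $a$. Here $z_1,\dots,z_s$ are further parameters, and unused ones are set to $a$. □

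## 5. Graphs without subdivided cliques

Our main result is the following.

**Theorem 10** *For every $h$ there are an MSO formula $\varphi_h(x,\bar y)$ and a constant $c_h$ such that every graph $G$ of tree-width $t\ge2$ satisfies:*

1. *If $G$ is $TK_h$-free, then $\mathrm{VC}(\varphi_h,G)\ge\log\log t-c_h$.*
2. *If $G$ has no $K_h$ minor, then $\mathrm{VC}(\varphi_h,G)\ge\log t-c_h$.*

Together with Theorem 1, this answers the question of the introduction.

**Corollary 11** *Let $\mathcal K$ be any $TK_h$-free class of graphs. All MSO formulas have bounded VC-dimension on $\mathcal K$ exactly when the tree-width of $\mathcal K$ is bounded.*

By Corollary 9, what remains to be proved is a statement of graph theory.

**Lemma 12** *For every $h$ there are $s$, $t_0$ and $\varepsilon>0$ with the following property. Every $TK_h$-free graph $G$ of tree-width $t\ge t_0$ has a set $Z$ of at most $s$ vertices such that a component of $G-Z$ is $n$-spread for some $n\ge\varepsilon\log t$. If $G$ has no $K_h$ minor, one can take $n\ge\varepsilon t$.*

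The proof starts from a large wall and treats the two outcomes of the flat wall theorem separately.

**5.1. Flat walls.** The *elementary $r$-wall* is obtained from the grid on $[2r]\times[r]$ by deleting the edges $(i,j)(i,j+1)$ with $i+j$ even, and then the two vertices of degree one. Its vertices of degree two are its *pegs*. *Row* $j$ is the path on the vertices with second coordinate $j$. *Column* $i$ is the path on the vertices with first coordinate $2i-1$ or $2i$. An *$r$-wall* $W$ is a subdivision of the elementary $r$-wall, with the corresponding pegs, rows and columns.

Rows and columns are called *lines*, and a line is *inner* if its number is neither $1$ nor $r$. The outer cycle $O$ of $W$ contains all pegs, and lies in the union of the four lines that are not inner. If $L$ is an inner line, then its ends are pegs and $W-L$ has exactly two components. Each of them contains a peg, and any two pegs from different components alternate on $O$ with the ends of $L$.

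An $r$-wall in $G$ determines a haven of order $r$. A set $S$ with $|S|<r$ misses some row and some column, so the union of the lines missed by $S$ is connected. We let $\beta(S)$ be the component of $G-S$ containing this union.

We call $W$ *flat* in $G$ if, for some choice of its pegs, there is a separation $(A,B)$ of $G$ with $V(W)\subseteq B$ and $A\cap B\subseteq V(O)$ such that $G[B]$ has no two disjoint paths whose ends are pegs that alternate on $O$. The definition in [8] asks for a drawing of $G[B]$ in a disk, up to reductions along separations of order at most three, and it implies this property.

**Theorem 13 (Robertson and Seymour [16]; Kawarabayashi, Thomas and Wollan [8, Theorem 1.5])** *For every $m$ there are $C$ and $s$ such that, for every $r$ and every $R$-wall $W$ in a graph $G$ with $R\ge Cr$, one of the following holds:*

1. *There is a set $Z$ of at most $s$ vertices such that $G-Z$ has a flat $r$-wall.*
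2. *$G$ has a $K_m$ minor each of whose branch sets meets at least $m$ rows of $W$.*

**Lemma 14** *If $W$ is a flat $4(n+3)$-wall in $G$, then the component of $G$ containing $W$ is $n$-spread.*

*Proof:* Use the haven of $W$, and put $k=n+3$. For $i=1,2,3$ choose a vertex $v_i$ that lies in row $k$ and in column $ik$. Suppose that, for some $i<j$, a path $P$ from $v_i$ to $v_j$ has a witness $S$ with $|S|\le n$.

Strictly between any two of the numbers $1,k,2k,3k,4k$ there are at least $n+1$ integers. Hence $S$ misses four inner lines with numbers in the following open intervals: rows in $(1,k)$ and $(k,4k)$, and columns in $(1,ik)$ and $(ik,jk)$. These four lines lie in $\beta(S)$, so $P$ avoids them.

Call a vertex of $W$ *remote* if, for one of these four lines $L$, it lies in the component of $W-L$ that does not contain $v_i$. The vertex $v_j$ and all vertices of $O$ are remote. Let $u$ be the first remote vertex on $P$, let $L$ be a line showing that $u$ is remote, and let $P'$ be the subpath from $v_i$ to $u$.

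The path $P'$ starts in $B\setminus A$ and has no vertex on $O$ before $u$. So it lies in $G[B]$. It joins the two components of $W-L$ and avoids $L$. Thus $P'\cup(W-L)$ contains a path from a peg in one of these components to a peg in the other. This path and $L$ contradict flatness. □

**5.2. Clique minors.** In the second outcome of Theorem 13, all but a few vertices turn out to behave like vertices of bounded degree. The idea of routing a subdivision through a clique minor to show this is taken from the theory of excluded topological minors; see Grohe and Marx [6].

**Theorem 15 (Robertson and Seymour [16, Section 5])** *Let $Y$ be a set of $2p$ vertices in a graph with a given $K_{3p}$ minor. Suppose that no separation $(A,B)$ of order less than $2p$ has $Y\subseteq A$ and a branch set inside $B\setminus A$. Then for every partition of $Y$ into pairs there are $p$ disjoint paths joining the pairs.*

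**Lemma 16** *Let $h\ge3$ and $m=2h^2$. Let $G$ be $TK_h$-free, and let $W$ be a wall satisfying outcome 2 of Theorem 13. Then, in the haven of $W$, fewer than $h$ vertices $v$ have $\rho(N(v))\ge h^2$.*

*Proof:* The haven has order at least $m$. If $|S|<m$, every branch set disjoint from $S$ meets a row missed by $S$, and therefore lies in $\beta(S)$.

Suppose that $Z$ is a set of $h$ vertices $z$ with $\rho(N(z))\ge h^2$, and let $S$ be a witness for $Z$. If some $z\in Z$ were outside $S$, it would have no neighbor in $\beta(S)$, which gives $\rho(N(z))\le|S|\le h$. So $Z\subseteq S$, and $Z$ is independent.

Let $I$ be independent with $|I|<h^2$, and let $z\in Z$. A closure of $I$ has rank less than $h^2$, so it does not contain $N(z)$. By Lemma 4, we can add a new neighbor of $z$ to $I$ and keep it independent. Starting from $I=Z$, we choose in this way $h-1$ neighbors of each $z\in Z$, all distinct and outside $Z$. They form a set $Y$ with $\rho(Z\cup Y)=h^2$.

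Put $p=\binom h2$. At least $m-h\ge3p$ branch sets avoid $Z$, and we apply Theorem 15 in $G-Z$ to $3p$ of them. If there were a separation $(A,B)$ as in that theorem, the set $S=Z\cup(A\cap B)$ would satisfy $|S|<h^2$ and $\beta(S)\subseteq B\setminus A$. This contradicts $\rho(Z\cup Y)=h^2$.

So for every two vertices $z,z'\in Z$ we can join a chosen neighbor of $z$ to a chosen neighbor of $z'$, using disjoint paths in $G-Z$. This gives a subdivision of $K_h$, a contradiction. □

**Lemma 17** *Let $G$ be a connected graph with a haven of order $\theta>2D^n$ in which $\rho(N(v))<D$ for every vertex $v$. Then $G$ is $n$-spread.*

*Proof:* If $X$ has a witness $S$, then
$$X\cup N(X)\ \subseteq\ \big(V(G)\setminus\beta(S)\big)\cup\bigcup_{u\in S}N(u).$$
By subadditivity, $\rho(X\cup N(X))\le|S|+(D-1)|S|=D\rho(X)$.

Fix a vertex $v$. As $G$ is connected, $\{v\}$ has rank 1. Let $F_0$ be a closure of $\{v\}$, and let $F_{i+1}$ be a closure of $F_i\cup N(F_i)$. Then $\rho(F_i)\le D^i$ for $i\le n$.

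Consider a path from $v$ to a vertex outside $F_n$. For $0\le i<n$, let $v_i$ be its first vertex outside $F_i$. Then $v_i\in F_{i+1}\setminus F_i$. By repeated use of Lemma 4, the set $\{v,v_0,\dots,v_{n-1}\}$ is independent, so the path has rank greater than $n$.

Hence every ball $\{u:d(v,u)\le n\}$ has rank at most $D^n$. Since $\rho(V(G))=\theta>2D^n$, two such balls cannot cover $V(G)$. We can therefore choose $a,b,c$ one after another, each outside the balls around the earlier ones. □

**5.3. The lower bounds.**

*Proof of Lemma 12:* We may assume $h\ge3$. By Chekuri and Chuzhoy [2], there is an absolute constant $\gamma>0$ such that every graph of sufficiently large tree-width $t$ contains an $R$-wall with $R\ge t^\gamma$. By Demaine and Hajiaghayi [5], one can take $R=\Omega_h(t)$ if the graph has no $K_h$ minor. Apply Theorem 13 to such a wall, with $m=2h^2$ and $r=\lfloor R/C\rfloor$.

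In outcome 1, Lemma 14 gives an $n$-spread component of $G-Z$ with $n=\lfloor r/4\rfloor-3$. This suffices for both assertions.

Outcome 2 cannot occur if $G$ has no $K_h$ minor. If it does occur, let $\beta$ be the haven of the wall and let $Z=\{v:\rho(N(v))\ge h^2\}$. Lemma 16 gives $|Z|<h$. On the component $G'=G[\beta(Z)]$ of $G-Z$, the rule $\beta'(S)=\beta(S\cup Z)$ defines a haven of order $R-h$.

Let $v\in V(G')$, and let $S$ be a witness for $N(v)$ in $G$, so that $|S|<h^2$. The set $\beta'(S\cap V(G'))$ is connected, avoids $S\cup Z$, and contains $\beta(S\cup Z)$. It therefore equals $\beta(S\cup Z)$, which misses $N(v)$. So Lemma 17 applies to $G'$ with $D=h^2$. It shows that $G'$ is $n$-spread whenever $2h^{2n}<R-h$, which allows $n=\Omega_h(\log t)$. □

*Proof of Theorem 10:* Take $s$ from Lemma 12. By Theorem 2, there is an MSO formula $\varphi_h$ equivalent to $\psi_s$ on $TK_h$-free graphs. For $t\ge t_0$, both bounds follow from Lemma 12 and Corollary 9. Smaller values of $t$ are absorbed into $c_h$. □

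**Remark 18** For graphs of maximum degree $\Delta$, no graph minor theory is needed. Lemma 17 applies directly, with $D=\Delta+1$, to a haven of order $t+1$ in a component of tree-width $t$. Also, Theorem 10 extends to relational structures over a fixed finite vocabulary, with the hypotheses placed on the Gaifman graph, because that graph is first-order definable.

The same tools remove the closure assumption from Mählmann's stability theorem for the classes considered here. A class is *MSO-stable* if no MSO formula linearly orders arbitrarily long sequences of vertex tuples in its members.

**Corollary 19** *A $TK_h$-free class is MSO-stable exactly when it has bounded tree-depth.*

*Proof:* Classes of bounded tree-depth are MSO-stable [12, Corollary 1.3]. If the tree-width is unbounded, Lemma 12 and Theorems 7 and 2 define arbitrarily long orders, with the parameters included in the tuples.

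Suppose now that every graph of the class has a rooted tree-decomposition with bags of size at most $w$. Starting with the components of $G$, repeatedly replace a connected set $C$ by the components $C'$ of $G[C\setminus B]$, where $B$ is the topmost bag meeting $C$. We claim that $N(C')\subseteq B$. This is clear for neighbors in $C$. By induction, a neighbor outside $C$ lies in the previously used bag, which is above $B$. It also lies in a bag at or below $B$, and hence in $B$.

Thus $C'$ is a component of $G-B$, and a fixed formula defines it from $w+1$ parameters. The tree-depth of $G$ is at most $w$ times the depth of this recursion. If the tree-depth is unbounded, inclusion between these sets therefore orders arbitrarily long sequences of tuples. □

## 6. Symmetric graphs

We now show that neither the hypotheses nor the rates in Theorem 10 can be improved.

**Theorem 20** *Let $\mathcal D$ be a subgraph-closed class of unbounded tree-width, and put*
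$$g(t)=\begin{cases}\log t&\text{if $\mathcal D$ excludes some $K_h$ as a minor,}\\ \log\log t&\text{if it does not, but is $TK_h$-free for some $h$,}\\ 1&\text{otherwise.}\end{cases}$$
*Then the function*
$$t\ \mapsto\ \min\{\mathrm{VC}(\varphi,G): G\in\mathcal D\text{ has tree-width at least }t\}$$
*is $\Omega(g(t))$ for some MSO formula $\varphi$, and $O(g(t))$ for every MSO formula $\varphi$. Moreover, there is a single sequence of graphs $G_n\in\mathcal D$ of tree-width at least $2^n$ such that $\mathrm{VC}(\varphi,G_n)=O(g(2^n))$ for every $\varphi$.*

The *$q$-type* of a graph with distinguished vertices is the set of MSO formulas of quantifier rank at most $q$ that these vertices satisfy. For a fixed number of distinguished vertices there are finitely many $q$-types. We use the standard composition principle (see [4]): if two graphs are glued along distinguished vertices, their $q$-types determine the $q$-type of the result.

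For a group $\Gamma$ of automorphisms of a graph $H$, let $o_\Gamma(s)$ be the largest number of orbits on $V(H)$ of the pointwise stabilizer in $\Gamma$ of at most $s$ vertices. The following lemma is a quantitative form of the symmetry argument in [7, Example 21].

**Lemma 21** *For every MSO formula $\varphi(\bar x,\bar y)$ with $|\bar x|=k$ and $|\bar y|=\ell$ there is a constant $c$ with the following property. Let $G$ be a subdivision of a graph $H$ without isolated vertices. Let $\Gamma$ be a group of automorphisms of $H$ that preserve the lengths of the paths replacing the edges. If $p=\mathrm{VC}(\varphi,G)\ge1$, then*
$$2^p\le c\,p^\ell\,o_\Gamma(2kp+2\ell)^{2\ell}.$$

*Proof:* Fix a shattered set of $p$ tuples. The *trace* of a parameter tuple is the subset that it defines on this set. Let $X$ be the set of at most $kp$ vertices occurring in the $p$ tuples. For each vertex of $X$, choose an edge of $H$ whose path contains it, and let $U$ be the set of ends of these edges.

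An element of $\Gamma$ that fixes $U$ pointwise extends to an automorphism of $G$ that fixes $X$ pointwise, so it preserves traces. These elements have at most $o_\Gamma(2kp+2\ell)^{2\ell}$ orbits on $V(H)^{2\ell}$. Hence there is a collection of at most this many lists $(e_1,\dots,e_\ell)$ of edges of $H$ such that every trace is obtained, for one of the lists, with the $i$-th parameter on the path of $e_i$ for each $i$.

Fix a list. The vertices of $X$ divide each of its paths into at most $kp+1$ segments. Assign each parameter to a segment containing it. Let $q$ be the quantifier rank of $\varphi$. By composition, the trace is determined by this assignment and by the $q$-types of the at most $\ell$ segments used, with their ends and assigned parameters distinguished. So each list yields $O(p^\ell)$ traces. There are $2^p$ traces in all, and the inequality follows. □

Let $H^{(m)}$ be the graph obtained from $H$ by replacing each edge by a path of length $m$. In the next three examples, the implied constants depend only on $\varphi$.

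**Example 22** Let $G$ be any $2^n$-wall. It has a $2^n\times2^n$ grid minor, so its tree-width is at least $2^n$. Take $H$ to be the elementary wall and $\Gamma$ to be trivial. Then $o_\Gamma(s)\le2\cdot4^n$, and Lemma 21 gives $\mathrm{VC}(\varphi,G)=O(n)$.

**Example 23** Let $T$ be the complete binary tree of height $n$. The *mesh of trees* $M_n$ (see [10]) has as vertices the pairs $(u,v)$ of nodes of $T$ at least one of which is a leaf. Two pairs are adjacent if they agree in one coordinate and are adjacent in $T$ in the other. The maximum degree is at most three.

For each leaf $v$, contract $\{(u,v):u\in V(T)\}$, and for each leaf $u$, contract $\{(u,v):v\text{ is not a leaf}\}$. The result is $K_{2^n,2^n}$, so $M_n$ has tree-width at least $2^n$.

Let $\Gamma=\mathrm{Aut}(T)\times\mathrm{Aut}(T)$. Any $s$ nodes of $T$ span, together with the root, a subtree with at most $sn+1$ nodes. Under their stabilizer, the orbit of a node is determined by its depth and by the closest node of this subtree. Hence $o_\Gamma(s)\le(sn+1)^2(n+1)^2$. Lemma 21 gives $2^p\le(2pn)^{O(1)}$, and therefore $\mathrm{VC}(\varphi,M_n^{(m)})=O(\log n)$, uniformly in $m$.

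**Example 24** The clique $K_{2^n+1}$ has tree-width $2^n$, and its full automorphism group satisfies $o_\Gamma(s)\le s+1$. Lemma 21 gives $\mathrm{VC}(\varphi,K_{2^n+1}^{(m)})=O(1)$, uniformly in $n$ and $m$.

The class $\mathcal D$ need not contain subdivisions in which all lengths are equal. A weaker property is enough. Call a subdivision *$m$-divisible* if every edge is replaced by a path whose length is a multiple of $m$.

**Theorem 25 (Alon and Krivelevich [1])** *For every graph $H$ of maximum degree at most three and every $m$, there is an $f$ such that every graph with a $K_f$ minor contains an $m$-divisible subdivision of $H$.*

*Proof of Theorem 20:* The lower bounds follow from Theorem 10 in the first two cases, and from the formula $x=y$ in the third. It remains to construct the graphs $G_n$. The upper bounds then follow by taking $n=\lceil\log t\rceil$.

In the first case, $\mathcal D$ contains a $2^n$-wall for every $n$, and Example 22 applies.

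In the second case put $H_n=M_n$, and in the third put $H_n=K_{2^n+1}$. We claim that $\mathcal D$ contains an $m$-divisible subdivision of $H_n$ for all $n$ and $m$. In the second case this is Theorem 25. In the third, $\mathcal D$ contains subdivisions of arbitrarily large cliques. By Ramsey's theorem it contains such subdivisions in which all paths have the same length modulo $m$. A sufficiently large clique contains $H_n^{(m)}$, and the corresponding subgraph of its subdivision is an $m$-divisible subdivision of $H_n$.

Next, fix $q$. The $q$-types of paths of positive length with distinguished ends form a finite semigroup under concatenation. So there is an $m$ for which the type of the path of length $m$ is idempotent. All paths whose length is a positive multiple of $m$ then have the same $q$-type. By composition, every $m$-divisible subdivision of a graph $H$ satisfies the same sentences of quantifier rank at most $q$ as $H^{(m)}$.

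Enumerate the MSO formulas, with their divisions of the free variables, as $\chi_1,\chi_2,\dots$. Let $b_i(n)$ be the bound on $\mathrm{VC}(\chi_i,H_n^{(m)})$ from Example 23 or 24, which does not depend on $m$. For fixed $n$, the statement
$$\mathrm{VC}(\chi_i,G)\le b_i(n)\quad\text{for all } i\le n$$
is expressed by an MSO sentence about $G$, and this sentence is true in every $H_n^{(m)}$. Choose $m$ as above for its quantifier rank, and let $G_n\in\mathcal D$ be an $m$-divisible subdivision of $H_n$. Then $G_n$ has tree-width at least $2^n$, and $\mathrm{VC}(\chi_i,G_n)\le b_i(n)$ whenever $n\ge i$. □

Corollary 11 and the third case of Theorem 20 locate exactly where the converse of Theorem 1 holds.

**Corollary 26** *For a subgraph-closed class $\mathcal D$, the following are equivalent:*

1. *Every subclass of $\mathcal D$ on which all MSO formulas have bounded VC-dimension has bounded tree-width.*
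2. *$\mathcal D$ is $TK_h$-free for some $h$.*

## 7. Conclusions

In the absence of large subdivided cliques, bounded tree-width is necessary as well as sufficient for every MSO formula to be PAC-learnable with a sample size independent of the graph. The obstruction is present in each individual graph of large tree-width. Symmetry can reduce it from $\log t$ to $\log\log t$, as in the mesh of trees, but no further.

The number of parameters of our formula depends on $h$, because the deleted set $Z$ has to be named. We do not know whether a single $\mathrm{MSO}_2$ formula works for all $h$. It would also be interesting to have a dense counterpart of Corollary 26, with clique-width in place of tree-width and hereditary classes in place of subgraph-closed ones.

Finally, Corollary 9 applies to arbitrary graphs. If all $\mathrm{MSO}_2$ formulas have bounded VC-dimension on a class, then no bounded number of vertex deletions can produce components of unbounded spread. This may be a first step towards describing all such classes, including those that contain large subdivided cliques.
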